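# A short convergence proof for rescaled proximal methods with linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two theorems of Silva and Humes on their inexact rescaled proximal method for linearly constrained convex problems. Both follow from one inequality, obtained by viewing an inexact step as an exact step with different weights. For a closed proper convex objective, if the iterates have a limit point, then the objective values tend to the optimal value and every limit point is optimal. For a linear program that has a solution, with distances that vanish on the diagonal and have a quadratic upper bound, the optimality gap and the distance to the solution set tend to zero quadratically. This second result needs neither the additional acceptance test nor the limit point assumed in the original theorem.

**Keywords.** Interior proximal methods, inexact steps, Linear Programming, quadratic convergence.

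**Mathematics Subject Classification.** 90C25, 90C05.

## 1. Introduction

The proximal algorithm of Martinet [4] and Rockafellar [7] minimizes a convex function by repeatedly penalizing the distance to the current point. Its interior variants use a penalty that also keeps the iterates positive. Silva, Eckstein and Humes [9] analyzed a wide class of separable penalties of this kind, allowing a relative error in each coordinate. Another relative error criterion for related methods is studied in [2].

Silva and Humes [10] carried the method of [9] over to linear constraints. Their main results are a convergence theorem for convex objectives [10, Thm. 4.4] and a quadratic rate for Linear Programming (LP) [10, Thm. 5.2]. For the first, they embed the iteration in a method for variational inequalities, prove three lemmas on the resulting subgradients, and import from [9] the boundedness of these subgradients and the signs of their limits. For the second, they use the first theorem, an error bound, and an additional acceptance test based on $\epsilon$-subgradients.

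The purpose of this note is to prove both theorems directly. We proceed in three steps. First, we show that the error of a step can be absorbed into the weights of the penalty, which gives one inequality between objective values. Second, we apply this inequality along a segment to obtain convergence whenever there is a limit point. Third, we apply it along another segment to obtain the LP theorem, under the quadratic bound on the distances used in [10]. The last two steps are independent of each other. They take no limits of subgradients, and they bypass the variational inequality theorem [10, Thm. 3.2], which we do not reprove. The additional test turns out to be unnecessary.

Several ingredients are known. Testing a proximal step against points of a segment is a standard device; see Nesterov [5]. Yagishita and Ito [11, Thm. 2.1] use nearby test points, with general distances, to treat interior limit points. The separate treatment of interior and boundary coordinates comes from [9]. Combining a quadratic bound on the distance with an error bound is the argument of [1, Sect. 6], also used in [8, 10]. Our contribution is Lemma 3.1, which makes the exact-step argument available for inexact steps, and the derivation of both theorems from it.

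We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $A'$ for the transpose of $A$, and $\partial f$ for the subdifferential of $f$. Inequalities between vectors are componentwise. The notation $x^k\to_{\mathcal K}\bar x$ means convergence along an infinite set $\mathcal K\subseteq\mathbb N$.

## 2. Preliminaries

Let $f:\mathbb R^n\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. We study the problem

$$
\min\ f(x)\quad\text{s.t.}\quad x\in\mathcal F=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\},
\tag{1}
$$

with optimal value $f^*$ and solution set $X^*$. The admissible penalties are those of [10, Def. 3.1] for the nonnegative orthant.

**Definition 2.1.** *A function $d:\mathbb R\times(0,\infty)\to(-\infty,\infty]$ is a* rescaled distance *if the following hold.*

(a) *For each $v>0$, the function $d(\cdot,v)$ is closed, strictly convex and essentially smooth. It is minimized at $v$, and its domain has interior $(0,\infty)$.*

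(b) *The derivative $d'(u,v)$ with respect to $u$, defined for $u,v>0$, is continuous at every point $(v,v)$.*

(c) *There are $L,\epsilon>0$ such that $|d'(u,v)|\le L(u-v)$ whenever $0<v\le u<\epsilon$.*

Subtracting $d(v,v)$ from $d(u,v)$ affects neither these properties nor the iteration below. We therefore adopt the usual normalization $d(v,v)=0$, so that $d\ge0$ (see also Remark 5.3). Note that $d'(v,v)=0$ by (a).

Fix rescaled distances $d_1,\dots,d_n$ and put $D(x,z)=\sum_i d_i(x_i,z_i)$. The method is the iteration (9)–(10) of [10].

**Primal-dual method.** *Fix $\underline\alpha>0$ and $x^0>0$. At step $k\ge0$, choose stepsizes $\alpha_i^k\ge\underline\alpha$ and find $x^{k+1}>0$, $y^{k+1}$ and $e^{k+1}$ with*

$$
e^{k+1}\in\partial f(x^{k+1})-A'y^{k+1}+\operatorname{diag}(\alpha^k)^{-1}\nabla_1D(x^{k+1},x^k),
\qquad Ax^{k+1}=b,
\tag{2}
$$

$$
|e_i^{k+1}|\le\frac{1}{\alpha_i^k}\,\bigl|d_i'(x_i^{k+1},x_i^k)\bigr|,\qquad i=1,\dots,n.
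\tag{3}
$$

Here $\nabla_1$ is the gradient in the first argument. From now on, $\{x^k\}$ is any sequence generated in this way. By (2), for $k\ge1$ the point $x^k$ is feasible and $f(x^k)$ is finite.

The theorems of [10] also assume a Slater condition, and the convergence theorem assumes that $f$ is bounded below on $\mathcal F$. These conditions ensure that the steps exist [10, Prop. 4.5]. We do not need them to analyze a given sequence.

## 3. The inexact proximal step

By (3), the error in each coordinate can at most cancel or double the derivative of the penalty. Thus an inexact step is an exact step in which each weight $1/\alpha_i^k$ is replaced by a number between $0$ and

$$
\rho=2/\underline\alpha .
$$

**Lemma 3.1.** *For all $k\ge0$ and $z\in\mathcal F$,*

$$
f(x^{k+1})\le f(z)+\rho\,D(z,x^k).
\tag{4}
$$

*Proof.* We may assume that the right-hand side is finite. Let $p_i=d_i'(x_i^{k+1},x_i^k)$. By (3), $e_i^{k+1}=\sigma_ip_i/\alpha_i^k$ for some $\sigma_i\in[-1,1]$. Put $\theta_i=(1-\sigma_i)/\alpha_i^k\in[0,\rho]$. Then (2) reads

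$$
A'y^{k+1}-(\theta_1p_1,\dots,\theta_np_n)\in\partial f(x^{k+1}).
$$

Since $A(z-x^{k+1})=0$, the subgradient inequality and the convexity of $d_i(\cdot,x_i^k)$ give

$$
f(x^{k+1})-f(z)\le\sum_i\theta_ip_i\,(z_i-x_i^{k+1})
\le\sum_i\theta_i\bigl[d_i(z_i,x_i^k)-d_i(x_i^{k+1},x_i^k)\bigr].
$$

The last sum is at most $\rho D(z,x^k)$, because $d_i\ge0$ and $0\le\theta_i\le\rho$. □

Let $k\ge1$. Taking $z=x^k$ in (4) shows that $\{f(x^k)\}_{k\ge1}$ is nonincreasing. More generally, for $w\in\mathcal F\cap\operatorname{dom}f$ and $t\in[0,1]$, the convexity of $f$ gives

$$
f(x^{k+1})\le(1-t)f(x^k)+tf(w)+\rho\,D\bigl(x^k+t(w-x^k),\,x^k\bigr).
\tag{5}
$$

We will not use (2) or (3) again.

## 4. Application to linearly constrained convex problems

Along a convergent subsequence, the last term of (5) is negligible compared with a small $t$, provided that $w>0$. This gives Theorem 4.4 of [10].

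**Theorem 4.1.** *If $\{x^k\}$ has a limit point, then $f(x^k)\to f^*$ and every limit point solves (1). The sequence is bounded if $X^*$, or any other level set of $f$ on $\mathcal F$, is nonempty and bounded.*

*Proof.* Let $x^k\to_{\mathcal K}\bar x$ and let $\ell=\lim_k f(x^k)$. Then $\bar x\in\mathcal F$, and lower semicontinuity gives $-\infty<f(\bar x)\le\ell$. The first assertion follows if we show that $\ell\le f(w)$ for all $w\in\mathcal F\cap\operatorname{dom}f$. It suffices to treat $w>0$. Indeed, we can then apply the result to $(1-s)w+sx^1>0$, use convexity, and let $s\downarrow0$.

Let $\delta_k=f(x^k)-\ell$, which decreases to $0$. Choose $t_k\in(0,1]$ with $t_k\to0$ and $\delta_k/t_k\to0$, for instance $t_k=\min\{1,\sqrt{\delta_k}+1/k\}$. Put $z^k=x^k+t_k(w-x^k)>0$. By (5) and $\ell\le f(x^{k+1})$,

$$
\ell-f(w)\le\frac{\delta_k}{t_k}+\frac{\rho}{t_k}D(z^k,x^k)
\le\frac{\delta_k}{t_k}+\rho\sum_i d_i'(z_i^k,x_i^k)\,(w_i-x_i^k).
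\tag{6}
$$

The second inequality uses $d_i(u,v)\le d_i'(u,v)(u-v)$, which follows from convexity and $d_i(v,v)=0$.

Along $\mathcal K$, both $x^k$ and $z^k$ tend to $\bar x$. We claim that $d_i'(z_i^k,x_i^k)\to_{\mathcal K}0$ for each $i$. If $\bar x_i>0$, this is Definition 2.1(b). If $\bar x_i=0$, then $w_i>0$ gives $0<x_i^k<z_i^k<\epsilon$ for large $k\in\mathcal K$, and Definition 2.1(c) applies. Hence the right-hand side of (6) tends to $0$ along $\mathcal K$, and $\ell\le f(w)$.

Finally, if a closed proper convex function has one nonempty bounded level set, then all its level sets are bounded [6, Cor. 8.7.1]. Apply this to $f$ plus the indicator function of $\mathcal F$, and recall that $f(x^k)\le f(x^1)$ for $k\ge1$. □

## 5. The quadratic rate for Linear Programming

Quadratic rates for exact interior proximal steps were obtained in [1, 8]. The extension to inexact steps in [10] makes two further assumptions. One is the additional acceptance test [10, Assumption 5.2], which we drop. The other is the following bound on the distances.

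**Assumption 5.1.** *There is $C>0$ such that $d_i(u,v)\le C(u-v)^2$ for all $i$ and all $u,v>0$.*

Since $d_i(\cdot,v)$ is closed, the bound also holds at $u=0$.

In this section $f(x)=\langle c,x\rangle$ and $X^*\ne\emptyset$. We need a classical consequence of Hoffman's error bound [3], and include a standard direct proof.

**Lemma 5.1.** *There is $\mu>0$, depending only on $A$, $b$ and $c$, such that*

$$
\operatorname{dist}(x,X^*)\le\mu\,(\langle c,x\rangle-f^*)\qquad\text{for all }x\in\mathcal F.
$$

*Proof.* Like every polyhedron, $\mathcal F$ equals $\operatorname{conv}V+\operatorname{cone}R$ for some finite sets $V$ and $R$ [6, Thm. 19.1]. Fix $x^*\in X^*$. By optimality, each $u$ in the finite set $U=(V-x^*)\cup R$ satisfies $\langle c,u\rangle\ge0$. Choose $\mu>0$ such that $\|u\|\le\mu\langle c,u\rangle$ for all $u\in U$ with $\langle c,u\rangle>0$. Write $x\in\mathcal F$ as

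$$
x=x^*+\sum_{v\in V}\lambda_v(v-x^*)+\sum_{r\in R}\nu_r\,r,
\qquad \lambda,\nu\ge0,\quad\sum_v\lambda_v=1.
$$

Delete the terms of positive cost from the two sums. The resulting point $\hat x$ lies in $\operatorname{conv}(V\cup\{x^*\})+\operatorname{cone}R=\mathcal F$ and has cost $f^*$. The triangle inequality, applied to the deleted terms, gives $\|x-\hat x\|\le\mu\langle c,x-\hat x\rangle$. □

The next result contains Theorem 5.2 of [10].

**Theorem 5.2.** *Let (1) be a linear program with $X^*\ne\emptyset$, and let Assumption 5.1 hold. For any sequence generated by (2)–(3), the quantities*

$$
g_k=\langle c,x^k\rangle-f^*,\qquad r_k=\operatorname{dist}(x^k,X^*)
$$

*tend to zero, and for all $k\ge1$,*

$$
g_{k+1}\le\rho C\mu^2\,g_k^2,\qquad r_{k+1}\le\rho C\mu\,r_k^2 .
$$

*Proof.* Let $k\ge1$, and take for $w$ in (5) the point of $X^*$ nearest to $x^k$. By Assumption 5.1,

$$
g_{k+1}\le(1-t)\,g_k+\rho C\,t^2r_k^2\qquad\text{for all }t\in[0,1].
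\tag{7}
$$

Lemma 5.1 gives $r_k\le\mu g_k$ and $r_{k+1}\le\mu g_{k+1}$. So (7) with $t=1$ yields both rate estimates.

The sequence $\{g_k\}_{k\ge1}$ decreases to some $g\ge0$. Inserting $r_k\le\mu g_k$ in (7) and letting $k\to\infty$, we get $g\le\rho C\mu^2g^2\,t$ for every $t\in(0,1]$. Hence $g=0$, and so $r_k\to0$ as well. □

**Remark 5.3.** Assumption 5.1 refers to normalized distances. The same convention is implicit in [10], where the rate proof discards the terms $d_i$ as nonnegative, and it cannot be omitted there. To see this, let $d(u,v)=u\log(u/v)-u$ for $0\le u\le v$, and $d(u,v)=(u-v)^2-v$ for $u\ge v$. This function satisfies Definition 2.1 and $d(u,v)\le(u-v)^2$, but $d(v,v)=-v$. For the problem $\min\{x\mid x\ge0\}$, exact steps with unit stepsize give $x^{k+1}=\exp(-1)\,x^k$, which converges only linearly.

Theorem 5.2 also covers sequences without limit points, and such sequences do occur. If a variable appears neither in the cost nor in the equality constraints, then (2)–(3) allow it to take arbitrary positive values.

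Silva and Humes conclude [10] by asking for practical ways to enforce their additional test. For the quadratic rate, none is needed. Criterion (3) suffices, at the price of a factor $2$ in the constant that their proof gives for $g_k$.
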